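# A Short Proof of the Convergence of Adafactor for Non-Convex Smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adafactor saves memory by replacing Adam's second-moment matrix with a rank-1 approximation. Hong and Lin proved that it finds stationary points of smooth non-convex functions at the rate $\tilde{\mathcal O}(1/\sqrt T)$, with high probability under sub-Gaussian noise. Their proof constructs a proxy step-size tailored to the factorization, and it treats update clipping by a second probabilistic analysis. We show that both can be dropped. The logarithm of Adafactor's preconditioner splits into three slowly varying terms. Hence the algorithm, clipped or not, is stochastic gradient descent with the previous step's preconditioner, up to an error that is small along each good sample path. One short induction then gives both stochastic theorems with their original hypotheses and constants. It also gives a dimension-free $\tilde{\mathcal O}(1/\sqrt T)$ bound that covers the default decay rate.

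## 1 Introduction

Adaptive gradient methods such as Adam [5] are standard tools for the stochastic optimization problem

$$\min_{X\in\mathbb R^{n\times m}} f(X)=\mathbb E_Z[l(X;Z)],\tag{1}$$

where $f$ is smooth and possibly non-convex. Adam stores a second-moment estimate for each of the $mn$ coordinates. Adafactor, due to Shazeer and Stern [10], stores only the row and column sums of these estimates. It also omits momentum and clips its updates.

Hong and Lin [4] gave the first convergence analysis of Adafactor for (1). Their main result is a high-probability bound that does not assume bounded gradients. It comes in two versions, without and with update clipping [4, Theorems 6.1 and 7.1]. We know of no other proof of either version.

This paper gives a simpler one. The results are as follows.

- We prove the theorem without clipping, with the same constants and parameter range. No proxy step-size is constructed. The factorization enters only through two lemmas of a few lines each.
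- We obtain the theorem with clipping from the same induction. Clipping costs one scalar inequality and needs no further probability.
- As a by-product, we get a dimension-free $\tilde{\mathcal O}(1/\sqrt T)$ bound for $\beta_{2,k}=1-k^{-c}$ with any $c\ge 1/2$.

Sections 2–4 cover related work, the assumptions and the algorithm. Sections 5–7 state the theorems, numbered as in [4], including the easier full-batch bound. Section 8 compares the two proofs. The complete proof of the main theorem is in Appendix A.1 and Appendices B.1–B.4.

## 2 Additional related work

**Delayed preconditioners.** An adaptive step-size is correlated with the current stochastic gradient. Comparing it with the previous step-size is a familiar remedy. Versions of it appear in [14] for Adam, [1, 15] for AMSGrad and its relatives, and [13] for AdaGrad. We borrow this idea. The proxy in [4] belongs to a different line, in which a predictable substitute for the current squared gradient is inserted into the accumulator; see for example [2].

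**Adaptive methods as preconditioned SGD.** Staib et al. [11] study RMSProp as SGD with an inexact preconditioner, which they compare with an idealized one. Zhu and Huang [16] give high-probability bounds when the preconditioner is predictable and uniformly bounded and the gradients are bounded. Fang, Demmel and Lavaei [3] allow correlated preconditioners, including Adafactor's, and prove convergence for normalized steps with momentum under a condition-number assumption. These results do not cover the setting of [4].

**High-probability tools.** Our concentration lemma is standard [6, 8], and so is absorbing its variance term into the descent term [8, 9]. We keep from [4] the induction that bounds the gradients along the trajectory. A related argument gives dimension-free bounds for Adam in [7].

**Notations.** We write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\odot$ is the entrywise product.

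## 3 Problem setup

At step $k$ we draw a fresh sample $Z_k$ and observe $G_k=g(X_k,Z_k)$. Let $\bar G_k=\nabla f(X_k)$ and $\xi_k=G_k-\bar G_k$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $Z_1,\dots,Z_k$. The starting point $X_1$ and all hyper-parameters are deterministic.

**Assumptions.** These are the assumptions of [4], with the last two written along the iterates.

- **(A1)** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.
- **(A2)** $f\ge f^*>-\infty$.
- **(A3)** $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$.
- **(A4)** $\mathbb E[\exp(\|\xi_k\|^2/\sigma^2)\mid\mathcal F_{k-1}]\le \mathrm e$, where $\sigma>0$.

We fix $T\ge1$ and $\delta\in(0,1/2)$ throughout, and abbreviate

$$F=f(X_1)-f^*,\qquad \ell=1+\log T,\qquad \nu=\sigma\sqrt{\log(\mathrm eT/\delta)}.$$

## 4 A review of Adafactor

The parameters are step-sizes $\rho_k>0$, decay rates $\beta_{2,k}\in[0,1)$, a regularizer $\epsilon_1>0$ and clipping thresholds $d_k\in(0,\infty]$. We write $\theta_k=1-\beta_{2,k}$.

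**Matrix factorization.** Starting from zero, the algorithm updates row and column statistics:

$$\begin{aligned}
R_k^{(i)}&=(1-\theta_k)R_{k-1}^{(i)}+\theta_k\sum_{j=1}^m\big((G_k)_{ij}^2+\epsilon_1\big),\\
C_k^{(j)}&=(1-\theta_k)C_{k-1}^{(j)}+\theta_k\sum_{i=1}^n\big((G_k)_{ij}^2+\epsilon_1\big).
\end{aligned}\tag{2}$$

With $S_k=\sum_iR_k^{(i)}$, the second-moment estimate $W_k$ and the preconditioner $P_k$ are

$$(W_k)_{ij}=R_k^{(i)}C_k^{(j)}/S_k,\qquad (P_k)_{ij}=(W_k)_{ij}^{-1/2}.$$

**Update clipping.** The step is

$$X_{k+1}=X_k-\rho_k\gamma_kU_k,\qquad U_k=P_k\odot G_k,\qquad \gamma_k=\frac1{\max\{1,\|U_k\|/(d_k\sqrt{mn})\}}.\tag{3}$$

Thus $\gamma_kU_k$ is the projection of $U_k$ onto the ball of radius $d_k\sqrt{mn}$. Taking $d_k=\infty$ turns clipping off.

## 5 Convergence bound for full-batch Adafactor

We include the noiseless case for completeness. Its proof, in Appendix A.2, is a condensed form of the argument in [4].

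**Theorem 5.1.** *Assume (A1), (A2) and $G_k=\bar G_k$. For $c_0,d>0$, put $G_*=\sqrt{2LF}+c_0$ and $\Delta=\max\{1,G_*^2\}+c_0/(d\theta_1)$. If*

$$d_k=d,\qquad \epsilon_1=\frac{c_0}{dmn\theta_1},\qquad \rho_k=\rho_0\le\frac{c_0^3}{Ld^2mnG_*\Delta^2},$$

*then*

$$\min_{k\in[T]}\|\bar G_k\|^2\le\frac{2G_*\Delta F}{c_0\rho_0T}.$$

The statement printed in [4] lacks the factor $1/c_0$, although the descent estimate in its proof produces it. Appendix A.2 shows that the factor cannot simply be omitted.

## 6 Stochastic Adafactor without update clipping

The following is the main theorem of [4]. We prove it in Appendix B.

**Theorem 6.1.** *Assume (A1)–(A4) and $d_k=\infty$. For $\lambda_0,c_0>0$, define*

$$H^2=2LF+\frac{12\sigma^2\lambda_0}{c_0}\log\frac T\delta+\frac{4\lambda_0(24+\lambda_0)\ell}{c_0^2},\qquad \Sigma_H=H+\nu,\qquad \mathcal H=\Sigma_H^2+c_0\sqrt{mn}.\tag{4}$$

*Suppose that*

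$$0<\rho_0\le\frac{\lambda_0}{L}\min\left\{\frac1{\sqrt{\mathcal H}},\frac1{\Sigma_H^2\mathcal H^{3/2}},\frac1{\Sigma_H\sqrt{\mathcal H}}\right\}\tag{5}$$

*and that, for some $c\in[0,1]$,*

$$\epsilon_1=\frac{c_0}{\sqrt{mn}},\qquad \rho_k=\frac{\rho_0}{k^{1-c/2}},\qquad \beta_{2,1}=\frac12,\qquad \beta_{2,k}=1-\frac1{k^c}\quad(k\ge2).\tag{6}$$

*Then, with probability at least $1-2\delta$,*

$$\min_{k\in[T]}\|\bar G_k\|^2\le\frac{H^2(\Sigma_H+\sqrt{c_0})}{\rho_0LT^{c/2}}.$$

**Convergence rate and dimension dependency.** For the largest admissible $\rho_0$, the bound is $\tilde{\mathcal O}((mn)^{3/4}T^{-c/2})$. At the default exponent $c=0.8$ of [10], it decays like $T^{-0.4}$. Removing the dimension factor is posed as a question in [4]. With a different choice of parameters, our proof improves the bound in both respects.

**Corollary 1.** *Assume (A1)–(A4) and $d_k=\infty$. Let $\epsilon_1\in(0,1]$, $\beta_{2,1}\le1/2$, and $\beta_{2,k}\ge1-k^{-1/2}$ for all $k$. Put*

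$$K=\sqrt{2LF+1},\qquad M=\sqrt{(K+\nu)^2+\epsilon_1},\qquad \rho_0=\frac{\epsilon_1^2}{24LKM^4\ell},\qquad \rho_k=\frac{\rho_0}{\sqrt k}.$$

*Then, with probability at least $1-2\delta$,*

$$\min_{k\in[T]}\|\bar G_k\|^2\le\frac{24K^3M^5\ell}{\epsilon_1^2\sqrt T}.$$

## 7 Stochastic Adafactor with update clipping

The clipped version is also stated with the constants of [4]. We prove it in Appendix C.

**Theorem 7.1.** *Assume (A1)–(A4). For $\lambda_0,c_0>0$ and $\alpha>1$, define*

$$I^2=2LF+\frac{4\lambda_0(24+\lambda_0)\ell}{c_0^2}+\frac{4\sqrt\delta\,\ell}{c_0}+\frac{192\lambda_0}{c_0}\log\frac T\delta+\frac{2^{\alpha+1}\lambda_0\ell}{(mn)^{(\alpha-1)/2}c_0^\alpha},\tag{7}$$

*and let $\Sigma_I=I+\nu$ and $\mathcal I=\Sigma_I^2+c_0\sqrt{mn}$. Suppose that (6) holds for some $c\in[0,1]$, that $d_k\ge k^{\frac{c}{2(\alpha-1)}}$ for $k\in[T]$, and that*

$$0<\rho_0\le\frac{\lambda_0}L\min\left\{\frac1{\Sigma_I^2\sqrt{\mathcal I}},\frac1{\Sigma_I^2\mathcal I^{3/2}},\frac1{\Sigma_I\sqrt{\mathcal I}},\frac1{I(\Sigma_I\sqrt{\mathcal I})^\alpha}\right\}.\tag{8}$$

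*Then, with probability at least $1-2\delta$,*

$$\min_{k\in[T]}\|\bar G_k\|^2\le\frac{I^2(\Sigma_I+\sqrt{c_0})}{\rho_0LT^{c/2}}.$$

**Time-invariant $\beta_{2,k}$.** Constant schedules need no separate analysis.

**Corollary 2.** *Theorems 6.1 and 7.1 with $c=1$ remain true if $\rho_k=\rho_0/\sqrt T$ for all $k$ and $\beta_{2,k}=1-1/T$ for $k\ge2$. In this case the minimum over $[T]$ may be replaced by the average.*

This recovers [4, Corollaries 1 and 2]. The second of those leaves $c$ unspecified. We read it with $c=1$, which is the rate derived in its proof.

## 8 Summary of proof challenges and techniques

The proof rests on writing the step as

$$X_{k+1}=X_k-\rho_k\,(P_{k-1}\odot G_k+E_k),\qquad E_k=(P_k-P_{k-1})\odot G_k-(1-\gamma_k)U_k.\tag{9}$$

Without $E_k$, this is SGD with a preconditioner known before $Z_k$ is drawn. As long as the stochastic gradients stay bounded, we have $\rho_k\|E_k\|=\mathcal O(1/k)$. The errors therefore add only a logarithm to the usual SGD estimate. We now go through the three challenges identified in [4].

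**Challenge I. Correlation between $G_k$ and $W_k$.** Because $W_k$ obeys no linear recursion, [4] builds a proxy from running gradient maxima. It bounds that proxy from both sides, compares it with $W_k$ through an identity in six variables, and splits the resulting error by Young's inequality.

*Solution.* We take logarithms:

$$\log (P_k)_{ij}=\tfrac12\big(\log S_k-\log R_k^{(i)}-\log C_k^{(j)}\big).\tag{10}$$

Each of $S_k$, $R_k^{(i)}$ and $C_k^{(j)}$ does obey a linear recursion, so each logarithm moves by $\mathcal O(\theta_k)$. Hence $P_{k-1}$, which the algorithm has already computed, is close enough to $P_k$. Cauchy–Schwarz handles the error.

**Challenge II. Update clipping.** In [4], the clipped gradient is centered at its conditional mean. This requires a new sub-Gaussian estimate, a bias estimate using an independent sample and several truncation events, and a second induction.

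*Solution.* We never take the expectation of a clipped quantity. Clipping moves $U_k$ by exactly $(\|U_k\|-d_k\sqrt{mn})_+$, and this displacement is part of $E_k$. The martingale has the same form with and without clipping.

**Challenge III. Unbounded gradients.** Here we follow [4] and use induction with $\|\nabla f\|^2\le2L(f-f^*)$. A single deterministic bound replaces the running maxima, and the induction is carried out once for all the stochastic results.

## 9 Conclusion

The stochastic guarantees of [4] follow from the usual high-probability analysis of SGD, once Adafactor's preconditioner is seen to change slowly.

**Limitations.** As in [4], the step-size depends on the problem parameters and the noise must be light-tailed. Corollary 1 depends polynomially on $1/\epsilon_1$. We obtain no rate for a constant clipping threshold that remains active throughout a stochastic run.

## References

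[1] X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

[2] A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

[3] Y. Fang, J. Demmel, and J. Lavaei. Why is normalization preferred? A worst-case complexity theory for stochastically preconditioned SGD under heavy-tailed noise. arXiv:2602.13413, 2026.

[4] Y. Hong and J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

[5] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[6] G. Lan, A. Nemirovski, and A. Shapiro. Validation analysis of mirror descent stochastic approximation method. *Mathematical Programming*, 134, 2012.

[7] H. Li, A. Rakhlin, and A. Jadbabaie. Convergence of Adam under relaxed assumptions. *NeurIPS*, 2023.

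[8] X. Li and F. Orabona. A high probability analysis of adaptive SGD with momentum. *ICML Workshop*, 2020.

[9] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, and H. Nguyen. High probability convergence of stochastic gradient methods. *ICML*, 2023.

[10] N. Shazeer and M. Stern. Adafactor: Adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[11] M. Staib, S. J. Reddi, S. Kale, S. Kumar, and S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] B. Wang, H. Zhang, Z.-M. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

[14] M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

[15] D. Zhou, J. Chen, Y. Cao, Z. Yang, and Q. Gu. On the convergence of adaptive gradient methods for nonconvex optimization. arXiv:1808.05671.

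[16] X. Zhu and Z. Huang. High-probability convergence of adaptive, proximal, and clipped Adam-type methods for nonconvex stochastic optimization. arXiv:2611.17736, 2026.

## A Preliminary and proof detail for Theorem 5.1

### A.1 Preliminary

Assumptions (A1) and (A2) give the standard inequalities

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2,\qquad \|\nabla f(X)\|^2\le2L(f(X)-f^*).\tag{11}$$

The second follows from the first at $Y=X-\nabla f(X)/L$.

By the *moving average* of inputs $y_1,y_2,\dots$ we mean the sequence $x_0=0$, $x_k=(1-\theta_k)x_{k-1}+\theta_ky_k$.

**Lemma A.1.** *Let $k\ge1$. If $\|G_s\|\le\Sigma$ for all $s\le k$, then*

$$\frac{\theta_1^2mn\epsilon_1^2}{\Sigma^2+mn\epsilon_1}\le (W_k)_{ij}\le\Sigma^2+\epsilon_1\qquad\text{for all }i,j.$$

*Proof.* Let $a$ and $b$ be the moving averages at time $k$ of $\|G_s\|^2$ and of the constant $\epsilon_1$. Then $0\le a\le\Sigma^2$ and $\theta_1\epsilon_1\le b\le\epsilon_1$. By (2),

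$$mb\le R_k^{(i)}\le a+mb,\qquad nb\le C_k^{(j)}\le a+nb,\qquad S_k=a+mnb.$$

This gives the lower bound. Since $m+n\le1+mn$, we have $(a+mb)(a+nb)\le(a+b)(a+mnb)$, which gives the upper bound. ∎

### A.2 Proof of Theorem 5.1

Suppose that $f(X_s)\le f(X_1)$ for all $s\le k$. Then $\|\bar G_s\|\le G_*$ by (11). By Lemma A.1, the entries of $P_k$ lie in $[\Delta^{-1/2},q]$, where $q=d\sqrt{mn\Delta}/c_0$. Since $\|U_k\|\le qG_*$ and $G_*\sqrt\Delta\ge c_0$, we get $\gamma_k\ge c_0/(G_*\sqrt\Delta)$. Now (11) and the bound on $\rho_0$ give

$$f(X_{k+1})-f(X_k)\le-\rho_0\Big(\frac{c_0}{G_*\Delta}-\frac{L\rho_0q^2}2\Big)\|\bar G_k\|^2\le-\frac{c_0\rho_0}{2G_*\Delta}\|\bar G_k\|^2.$$

By induction this holds for every $k$. Summing over $[T]$ proves the theorem. ∎

*Remark.* Take $m=n=d=1$, $f(x)=x^2/2$, $\beta_{2,k}=0$ and $X_1=c_0=10^{-4}$. The step-size $\rho_0=\sqrt{c_0}/(2T)$ is admissible for large $T$. Since $W_k\ge c_0$, we have $X_{k+1}\ge(1-\frac1{2T})X_k$, and so $\min_{k\in[T]}X_k^2\ge c_0^2/4$. Without the factor $1/c_0$, the bound would be at most $8c_0^{5/2}$, which is smaller.

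## B Proof detail for Theorem 6.1

### B.1 Preliminary

From here on, assume $\theta_1\ge1/2$. Fix a number $K>0$, which will turn out to bound the gradients. Define the deterministic quantities

$$\Sigma=K+\nu,\qquad M=\sqrt{\Sigma^2+\epsilon_1},\qquad p=\frac{2\sqrt{\Sigma^2+mn\epsilon_1}}{\sqrt{mn}\,\epsilon_1},\qquad \tau_k=\min\Big\{1,\frac{3\theta_kM^2}{\epsilon_1}\Big\}.$$

Note that $p\ge2/\sqrt{\epsilon_1}\ge1/M$. Let $P_0$ be the matrix with every entry equal to $p$, so that (9) also makes sense for $k=1$.

### B.2 Technical lemmas

**Lemma B.1.** *Let $k\ge1$. If $\|G_s\|\le\Sigma$ for all $s\le k$, then the entries of $P_0,\dots,P_k$ lie in $[1/M,p]$, and*

$$\|P_k-P_{k-1}\|_\infty\le p\,\tau_k.$$

*Proof.* The first claim follows from Lemma A.1. It implies the second whenever $\tau_k=1$, and in particular for $k=1$.

Let $k\ge2$, and let $x_k$ be any of $R_k^{(i)}/m$, $C_k^{(j)}/n$ and $S_k/(mn)$. Each is a moving average of inputs in $[\epsilon_1,M^2]$. Hence $x_{k-1},x_k\ge\epsilon_1/2$ and $|x_k-x_{k-1}|\le\theta_kM^2$, so

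$$|\log x_k-\log x_{k-1}|\le2\theta_kM^2/\epsilon_1.$$

By (10), the logarithms of corresponding entries of $P_k$ and $P_{k-1}$ differ by at most $3\theta_kM^2/\epsilon_1$. To finish, use $|u-v|\le p\,|\log u-\log v|$ for $u,v\in(0,p]$. ∎

The next lemma is standard [6, 8] and does not involve the algorithm. We include its proof to be self-contained.

**Lemma B.2.** *Assume (A3) and (A4). Let $\lambda>0$, and let each matrix $Y_k$ be $\mathcal F_{k-1}$-measurable. With probability at least $1-2\delta$, for all $t\in[T]$,*

$$\|\xi_t\|\le\nu\qquad\text{and}\qquad-\sum_{k=1}^t\langle Y_k,\xi_k\rangle\le\lambda\sigma^2\sum_{k=1}^t\|Y_k\|^2+\frac1\lambda\log\frac1\delta.\tag{12}$$

*Proof.* By (A4) and Markov's inequality, $\mathbb P(\|\xi_t\|>\nu)\le\delta/T$. So the first inequality fails for some $t$ with probability at most $\delta$.

Put $z_k=-\lambda\langle Y_k,\xi_k\rangle$ and $u_k=\lambda\sigma\|Y_k\|$, so that $|z_k|\le u_k\|\xi_k\|/\sigma$. We claim that $\mathbb E[\mathrm e^{z_k}\mid\mathcal F_{k-1}]\le\mathrm e^{u_k^2}$.

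- If $u_k\le1$, use the elementary inequality $\mathrm e^z\le z+\mathrm e^{z^2}$, as in [12, Section 2.5]. The first term has conditional mean zero by (A3). The second has conditional mean at most $\mathrm e^{u_k^2}$ by (A4) and Jensen's inequality.
- If $u_k>1$, use $z_k\le u_k^2/2+\|\xi_k\|^2/(2\sigma^2)$. Then (A4) and Jensen's inequality give the bound $\mathrm e^{(u_k^2+1)/2}\le\mathrm e^{u_k^2}$.

Thus $\exp\big(\sum_{k\le t}(z_k-u_k^2)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, such a process ever exceeds $1/\delta$ with probability at most $\delta$. Taking logarithms and dividing by $\lambda$ gives the second inequality. ∎

### B.3 Bounding gradient magnitude

The following proposition allows arbitrary clipping thresholds. Put $\kappa_k=(p\Sigma-d_k\sqrt{mn})_+$, which is zero when $d_k=\infty$.

**Proposition B.1.** *Assume (A1)–(A4), $\theta_1\ge1/2$, and $0<\rho_k\le\rho_0$ for $k\in[T]$. Suppose that*

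$$K^2\ge2LF+\underbrace{4L\sigma^2p\rho_0\log\frac1\delta}_{\mathbf A}+\underbrace{2LKp\Sigma\sum_{k=1}^T\rho_k\tau_k}_{\mathbf B}+\underbrace{L^2p^2\Sigma^2\sum_{k=1}^T\rho_k^2}_{\mathbf C}+\underbrace{2LK\sum_{k=1}^T\rho_k\kappa_k}_{\mathbf D}.\tag{13}$$

*Then, with probability at least $1-2\delta$,*

$$\max_{k\in[T]}\|\bar G_k\|\le K\qquad\text{and}\qquad\sum_{k=1}^T\rho_k\|\bar G_k\|^2\le\frac{MK^2}L.\tag{14}$$

*Proof.* Apply Lemma B.2 with $Y_k=\rho_kP_{k-1}\odot\bar G_k$ and $\lambda=1/(2\sigma^2p\rho_0)$. Fix an outcome on which (12) holds. The rest of the argument is deterministic.

By (11), $\|\bar G_1\|\le K$. Suppose that $\|\bar G_k\|\le K$ for all $k\le t$, where $t\in[T]$. For these $k$ we have $\|G_k\|\le\Sigma$, so Lemma B.1 applies. It gives $\|U_k\|\le p\Sigma$, and it bounds the error in (9):

$$\|E_k\|\le\|P_k-P_{k-1}\|_\infty\|G_k\|+(\|U_k\|-d_k\sqrt{mn})_+\le p\Sigma\tau_k+\kappa_k.$$

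By (3), $\|X_{k+1}-X_k\|\le\rho_kp\Sigma$. Inserting (9) into the linear term of (11) therefore gives

$$f(X_{k+1})\le f(X_k)-\langle Y_k,\bar G_k\rangle-\langle Y_k,\xi_k\rangle+\rho_kK(p\Sigma\tau_k+\kappa_k)+\tfrac L2\rho_k^2p^2\Sigma^2.\tag{15}$$

The entries of $\rho_kP_{k-1}$ lie in $(0,p\rho_0]$, so $\lambda\sigma^2\|Y_k\|^2\le\frac12\langle Y_k,\bar G_k\rangle$. Now sum (15) over $k\le t$, apply (12), and multiply by $2L$. Using $\|\bar G_{t+1}\|^2\le2L(f(X_{t+1})-f^*)$, we obtain

$$\|\bar G_{t+1}\|^2+L\sum_{k=1}^t\langle Y_k,\bar G_k\rangle\le2LF+\mathbf A+\mathbf B+\mathbf C+\mathbf D\le K^2.$$

Here $\langle Y_k,\bar G_k\rangle\ge\rho_k\|\bar G_k\|^2/M\ge0$. Hence $\|\bar G_{t+1}\|\le K$, which completes the induction. The case $t=T$ gives (14). ∎

### B.4 Proof of Theorem 6.1

It remains to check (13) with $K=H$. Then $\Sigma=\Sigma_H$, and $\epsilon_1=c_0/\sqrt{mn}$ gives

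$$p=2\sqrt{\mathcal H}/c_0,\qquad M\le\sqrt{\mathcal H},\qquad M\le\Sigma_H+\sqrt{c_0}.$$

The schedule (6) satisfies

$$\rho_k^2\le\rho_0^2/k,\qquad \rho_k\sqrt{\theta_k}\le\rho_0/k.\tag{16}$$

From $\min\{1,x\}\le\sqrt x$ and $p\ge2/\sqrt{\epsilon_1}$ we get $\tau_k\le pM\sqrt{\theta_k}$. Using also $H\le\Sigma_H$ and $\sum_{k\le T}1/k\le\ell$, we find

$$\mathbf A=\frac{8\sigma^2\log(1/\delta)}{c_0}\,L\rho_0\sqrt{\mathcal H},\qquad \mathbf B\le\frac{8\ell}{c_0^2}\,L\rho_0\Sigma_H^2\mathcal H^{3/2},\qquad \mathbf C\le\frac{4\ell}{c_0^2}\big(L\rho_0\Sigma_H\sqrt{\mathcal H}\big)^2.\tag{17}$$

Moreover $\mathbf D=0$. The three conditions in (5) now give

$$\mathbf A+\mathbf B+\mathbf C\le\frac{8\sigma^2\lambda_0}{c_0}\log\frac1\delta+\frac{4\lambda_0(2+\lambda_0)\ell}{c_0^2}\le H^2-2LF.$$

So (14) holds with probability at least $1-2\delta$. Dividing its second inequality by $\sum_{k\le T}\rho_k\ge T\rho_T=\rho_0T^{c/2}$ proves the theorem. ∎

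### B.5 Proof of Corollary 1

We have $p\le2M/\epsilon_1$, $\Sigma\le M$ and $\sigma^2\log(1/\delta)\le M^2$. Also $\rho_k\tau_k\le3\rho_0M^2/(\epsilon_1k)$, because $\theta_k\le k^{-1/2}$. Since $\epsilon_1\le1\le K\le M$, the choice of $\rho_0$ gives

$$\mathbf A\le\frac{8L\rho_0M^3}{\epsilon_1}\le\frac13,\qquad \mathbf B\le\frac{12L\rho_0KM^4\ell}{\epsilon_1^2}=\frac12,\qquad \mathbf C\le\frac{4L^2\rho_0^2M^4\ell}{\epsilon_1^2}\le\frac16.$$

As $\mathbf D=0$ and $K^2=2LF+1$, condition (13) holds. Divide the second inequality of (14) by $\sum_{k\le T}\rho_k\ge\rho_0\sqrt T$. ∎

## C Proof detail for stochastic Adafactor with update clipping

### C.1 Proof of Theorem 7.1

We check (13) with $K=I$. The estimates (17) hold with $\Sigma_I,\mathcal I$ in place of $\Sigma_H,\mathcal H$. Since $\sigma\le\Sigma_I$, the first three conditions in (8) give

$$\mathbf A+\mathbf B+\mathbf C\le\frac{8\lambda_0}{c_0}\log\frac1\delta+\frac{4\lambda_0(2+\lambda_0)\ell}{c_0^2}.$$

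For $x,y>0$ we have $(x-y)_+\le x^\alpha y^{1-\alpha}$: the left side vanishes if $x\le y$, and otherwise the right side is at least $x$. The thresholds satisfy

$$\rho_kd_k^{1-\alpha}\le\rho_0/k.\tag{18}$$

With $p=2\sqrt{\mathcal I}/c_0$ and the last condition in (8), this gives

$$\mathbf D\le\frac{2L\rho_0I(p\Sigma_I)^\alpha\ell}{(mn)^{(\alpha-1)/2}}\le\frac{2^{\alpha+1}\lambda_0\ell}{(mn)^{(\alpha-1)/2}c_0^\alpha}.$$

Comparison with (7) shows that (13) holds. The theorem follows from (14), $M\le\Sigma_I+\sqrt{c_0}$ and $\sum_{k\le T}\rho_k\ge\rho_0T^{c/2}$. ∎

### C.2 Proof of Corollary 2

In checking (13), we used the schedules only through $\theta_1=1/2$, (16) and, with clipping, (18). The time-invariant schedules satisfy these for all $k\in[T]$. With $\rho_k=\rho_0/\sqrt T$, inequality (14) gives the stated bound on the average. ∎
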